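# The Complexity of Doomsday Equilibria by Number of Players and Size of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a doomsday equilibrium all players win, and a player who keeps to his strategy can lose only if everybody loses. For pure strategies in turn-based games on finite graphs, Chatterjee, Doyen, Filiot and Raskin showed that existence is EXPTIME-complete under imperfect information. They left open the case of parity objectives under perfect information.

We determine the complexity for reachability, safety, Büchi, co-Büchi and parity objectives when the number $n\ge2$ of players and the largest size $w$ of an observation are each fixed or unbounded. For parity objectives the problem is NP-complete if $n=2$ and $w=1$. It is PSPACE-complete for all other fixed $n$ and $w$, and for $w=1$ with unbounded $n$. With unbounded $n$, observations of two states already make the problem EXPTIME-complete for safety, co-Büchi and parity objectives, and PSPACE-complete for reachability and Büchi objectives. Except for parity objectives with unboundedly many priorities, we also give running times whose exponents are optimal up to a constant factor under the Exponential Time Hypothesis.

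## 1 Introduction

Multi-player games on graphs model protocols whose participants have their own goals and may harm one another. Secure equilibria [9] describe such behavior for two players. Chatterjee, Doyen, Filiot and Raskin [7] generalized the winning secure equilibria to *doomsday equilibria* (DE), in which every player is protected against the coalition of all others.

For perfect information, they proved that the existence of a DE is PTIME-complete for reachability, Büchi and co-Büchi objectives, and PSPACE-complete for safety objectives. For parity objectives they obtained NP-hardness, coNP-hardness and membership in PSPACE. For imperfect information, they proved EXPTIME-completeness in all five cases.

Besides the gap for parity objectives, these results leave open how much hidden information is needed to make the problem hard. Their EXPTIME lower bound is inherited from zero-sum games with arbitrarily large observations. Puchala and Rabinovich [23] studied zero-sum games with observable priorities and observations of bounded size, where the subset construction is polynomial. Doomsday equilibria behave differently.

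**Example 1.** Alice's request is handled by one of two servers, and she cannot tell which. At announced moments it may secretly migrate from the first server to the second. Penalties against the other participants are announced too, but a penalty takes effect only if the request is then on the second server.

Alice hesitates between only two states. Suppose she wants to know who has certainly been penalized if the request is now on the second server. She must remember whose penalty was announced after the last possible migration, which takes one bit per participant. We will store the tape of a Turing machine in such bits. □

Call the largest size of an observation the *width* $w$ of the game. Perfect information is the case $w=1$. Our results are as follows (see Table 1).

1. *(Perfect-information games.)* For parity objectives, existence is NP-complete with two players and PSPACE-complete with three or more. This closes the gap in [7]. With a fixed set of priorities the problem is in coNP for any number of players.
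2. *(Imperfect-information games.)* For a fixed number of players, the PSPACE upper bound extends to every fixed width, although priorities are unbounded and unobservable. This is our main technical result. For unboundedly many players, EXPTIME-hardness holds at width two for safety, co-Büchi and parity objectives. Reachability and Büchi objectives are then PSPACE-complete at every fixed width $w\ge 2$.
3. *(Running time.)* For $w\ge2$, existence is decidable in time $2^{O(E)}|G|^{O(1)}$. Here $E$ is $nw$ for reachability, $nw\log w$ for Büchi, $n^2w$ for safety and $n^2w\log w$ for co-Büchi objectives. The last bound holds for every fixed set of priorities. The algorithms combine the scheme of [7] with standard automata constructions. We prove that all four exponents are optimal under the Exponential Time Hypothesis (ETH).

| objectives | $w=1$, $n$ fixed | $w=1$, $n$ unbounded | $w\ge2$ fixed, $n$ fixed | $w\ge2$ fixed, $n$ unbounded |
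|---|---|---|---|---|
| reachability, Büchi | PTIME† | PTIME† | PTIME | PSPACE |
| safety | PTIME | PSPACE† | PTIME | EXPTIME |
| co-Büchi | PTIME† | PTIME† | PTIME | EXPTIME |
| priorities $\{0,1,2\}$ | PTIME | PTIME | PTIME | EXPTIME |
| fixed priorities $\supseteq\{1,2,3\}$ | PTIME | coNP | PTIME | EXPTIME |
| parity | NP ($n=2$), PSPACE ($n\ge3$) | PSPACE | PSPACE | EXPTIME |

**Table 1.** Every entry is a completeness result. Entries marked † are from [7], as is EXPTIME-completeness for unbounded width.

The strong secure equilibria of Brice et al. [2] are a related notion. Their existence with a given payoff is PSPACE-complete already for co-Büchi objectives under perfect information [1, Theorem 25]. For doomsday equilibria that case is polynomial, so a different reduction is needed.

## 2 Doomsday Equilibria and Width

**Game arena.** An arena for $n\ge2$ players is a tuple $G=(S,(S_i)_i,s_{\rm init},\Sigma,\Delta,(O_i)_i)$. The finite set $S$ is the disjoint union of $S_1,\dots,S_n$, some of which may be empty. In a state $s\in S_i$, Player $i$ picks an action $\sigma\in\Sigma$ and the play moves to $\Delta(s,\sigma)$. Each $O_i$ partitions $S$ into the *observations* of Player $i$, who *confuses* the states of one observation. Turns are public, that is, every observation lies inside one set $S_j$.

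In constructions we only list successors, and spare actions repeat a listed move. Observations that we do not mention are singletons.

**Strategies.** Player $i$ sees the observations of the visited states and his own actions. A strategy maps what he has seen to an action whenever it is his turn. A profile of strategies determines one infinite play, its *outcome*.

**Winning objectives.** Player $i$ has an objective $\varphi_i\subseteq S^\omega$, which need not be observable. A reachability (Büchi) objective asks to visit a set of *targets* at least once (infinitely often). A safety (co-Büchi) objective asks to visit a set of *forbidden* states never (finitely often). A parity objective asks that the least recurring value of a priority function $p_i$ be even.

We may assume that priorities are at most $2|S|+1$. A fixed set of priorities is an interval that starts at 0 or 1 and has at least two elements. The intervals $\{0,1\}$ and $\{1,2\}$ give Büchi and co-Büchi objectives.

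**Doomsday equilibria.** Let
$$\mathrm{Bad}_i=\overline{\varphi_i}\cap\bigcup_{j\ne i}\varphi_j .$$
A strategy of Player $i$ is *retaliating* if no play consistent with it lies in $\mathrm{Bad}_i$. A DE is a profile of retaliating strategies whose outcome lies in $\bigcap_i\varphi_i$.

*Order of turns.* In the imperfect-information games of [7], players move in cyclic order. Observations can then be split along the sets $S_j$ without giving anybody information, so our upper bounds apply.

Conversely, replace each state $s$ by states $(s,j)$ owned by Player $j$. From $(s,j)$, move to $(\Delta(s,\sigma),j+1)$ if $s\in S_j$, and to $(s,j+1)$ otherwise, counting modulo $n$. Use the observations $o\times\{j\}$. This only repeats states a publicly known number of times, so it preserves the width and the existence of a DE. Hence our lower bounds apply too.

**Known tools.** Recall that a parity objective is both a Rabin and a Streett objective. Rabin objectives are closed under union, and their complements are the Streett objectives.

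- **(K1)** Streett games with $k$ pairs can be solved in time $k^{O(k)}$ times a polynomial [4]. The Rabin player has a memoryless strategy that wins from his whole winning region, and deciding whether the Streett player wins is coNP-hard [13]. The existence of a path satisfying a Streett objective is decidable in polynomial time [14].
- **(K2)** A nondeterministic Büchi automaton with $k$ states can be turned into a deterministic parity automaton with $2^{O(k\log k)}$ states and $2k$ priorities [22]. Its complement has a Büchi automaton that can be explored in polynomial space [18]. A nondeterministic co-Büchi automaton can be determinized with $2^{O(k)}$ states [21].
- **(K3)** Finite $\omega$-regular games of perfect information are determined with finite memory [3]. If the winner of a play is computable in polynomial time from its set of recurring vertices, McNaughton's algorithm solves the game in polynomial space [20, 15].

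The next gadget follows the lower-bound proofs of [7].

**Lemma 1.** *From an arena $H$ with safety or parity objectives one can build, in polynomial time, an arena that has a DE iff Player 1 has a retaliating strategy in $H$. The players, the kind of objectives and the interval of priorities are unchanged, and all new observations are singletons.*

*Proof.* Add an initial state $s^*$, where Player 2 may stay or move to $b_2$. For $2\le j\le n$, Player $j$ moves from $b_j$ to $b_{j+1}$ or to a sink $\mathsf{doom}$. Here $b_{n+1}$ is the initial state of $H$. The sink is forbidden, or has odd priority, for everybody. The other new states are allowed, or have even priority, for everybody.

A retaliating strategy of Player 1 is still retaliating after $s^*b_2\cdots b_n$, which gives one direction. Conversely, let Player 1 use a retaliating strategy in $H$. Let Player 2 stay in $s^*$, and let each Player $j\ge2$ choose $\mathsf{doom}$ in $b_j$. This profile is a DE. □

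Adding players who lose on all plays of $H$ does not change $\mathrm{Bad}_1$. So hardness obtained through Lemma 1 extends to every larger number of players.

As observed in [7], if all players except Player 1 always win, then a DE exists iff Player 1 wins the zero-sum game for $\varphi_1$. For every $n\ge2$, this gives PTIME-hardness throughout Table 1, and EXPTIME-hardness for unbounded width.

## 3 Complexity of DE under Perfect Information

**Theorem 1.** *In arenas of width 1 with parity objectives, the existence of a DE is:*

- *NP-complete for two players;*
- *PSPACE-complete for every fixed $n\ge3$, and for unbounded $n$;*
- *for unbounded $n$, coNP-complete for every fixed interval of priorities containing $\{1,2,3\}$, and PTIME-complete for the other fixed intervals.*

**Upper bounds.** Membership in PSPACE is proved in [7]. Let $R_i$ be the set of states from which Player $i$ can avoid $\mathrm{Bad}_i$. By [7, Lemma 1], a DE exists iff some play in $\bigcap_i\varphi_i$ stays inside $\bigcap_iR_i$. Given the sets $R_i$, this is decidable in polynomial time by (K1).

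**Lemma 2.** *The problem is in NP for two players, in PTIME for priorities in $\{0,1,2\}$, and in coNP for every fixed set of priorities.*

*Proof.* With two players, $\mathrm{Bad}_i$ is a Streett objective. Guess a memoryless strategy for each player and compute the states from which it avoids $\mathrm{Bad}_i$. This is a subset of $R_i$, and it equals $R_i$ for a suitable guess. Then search for the play inside these subsets.

With priorities in $\{0,1,2\}$, the objective $\bigcap_{j\ne i}\overline{\varphi_j}$ asks to visit $\bigcup_{j\neq i}p_j^{-1}(0)$ finitely often and each $p_j^{-1}(1)$, $j\ne i$, infinitely often. A counter that cycles through the indices $j$ turns it into one Rabin pair. So $R_i$ is obtained from a Rabin game with three pairs.

For the last claim we use a theorem of Dziembowski, Jurdziński and Walukiewicz [12]. Given $\mathcal F\subseteq2^S$, the *children* of $X\subseteq S$ are the maximal nonempty sets $Y\subset X$ with $Y\in\mathcal F\Leftrightarrow X\notin\mathcal F$. Let $M(X)=1$ if $X$ has no child. Otherwise, let $M(X)$ be the sum of $M$ over the children if $X\in\mathcal F$, and the maximum if $X\notin\mathcal F$. The theorem says that $M(S)$ memory states suffice for the player who wants the set of recurring states to lie in $\mathcal F$.

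Let $\mathcal F$ describe $\mathrm{Bad}_i$. We show by induction that $M(X)\le|X|^{r-1}$, where $r=|p_i(X)|$. The step is immediate unless $X\in\mathcal F$ has several children.

A set lies outside $\mathcal F$ iff its least $p_i$-value is even, or its least $p_j$-value is odd for all $j\ne i$. Each of these two families is closed under union, so $X$ has exactly one child in each. The child in the first family misses the odd value $\min p_i(X)$. Hence $r\ge2$ and
$$M(X)\le(|X|-1)^{r-2}+(|X|-1)^{r-1}\le|X|^{r-1}.$$

So the opponents of Player $i$ need only polynomial memory. To certify that no DE exists, guess sets $U_i$ and such strategies enforcing $\mathrm{Bad}_i$ from $U_i$. Check that no consistent play satisfies $\varphi_i$ or $\bigcap_{j\neq i}\overline{\varphi_j}$. Then check that no play in $\bigcap_i\varphi_i$ avoids $\bigcup_iU_i$. All checks are polynomial by (K1). □

Doyen and Guha [11] obtain a similar polynomial bound for the conjunction of two parity objectives, one of which has a fixed range.

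**Lower bounds.** The first reduction below combines the clause–literal arena of [10] with an idea from Hunter and Dawar's reduction for Muller games [15]: the winner is decided at the outermost variable that stays in dispute.

**Lemma 3.** *The problem is PSPACE-hard for three players, NP-hard for two players, and coNP-hard for priorities $\{1,2,3\}$ and unbounded $n$. At width 2 it is PSPACE-hard for two players.*

*Proof.* Let $Q_1x_1\cdots Q_Nx_N\,\psi$ be a quantified Boolean formula with $\psi$ in conjunctive normal form. In the arena $H$, Player 2 moves from the initial state to a clause. Player 1 then moves to a literal of that clause, and the play returns to the initial state. States other than literals have priority $4N+4$ for everybody. The literals of $x_r$ have priority $4r$ plus the following offsets for Players 1, 2 and 3.

| | $x_r$ | $\neg x_r$ | minimum of both |
|---|---|---|---|
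| $Q_r=\exists$ | $(2,0,0)$ | $(1,1,1)$ | $(1,0,0)$ |
| $Q_r=\forall$ | $(1,1,2)$ | $(1,2,1)$ | $(1,1,1)$ |

Given a play, let $r$ be the least index such that a literal of $x_r$ recurs. By the table, the play avoids $\mathrm{Bad}_1$ iff either $x_r$ is existential and exactly one of its literals recurs, or $x_r$ is universal and both recur.

Suppose the formula is true. Player 1 keeps a valuation in which each existential variable is computed from the earlier universal ones by a winning Skolem function. He always picks a true literal. If its variable is universal, he flips that variable and recomputes the existential ones. If $x_r$ is universal, he picks its two literals alternately. If it is existential, the earlier universal variables are eventually constant, and so is $x_r$. His strategy is therefore retaliating.

Suppose the formula is false. Player 2 keeps a falsifying valuation in which each universal variable is computed from the earlier existential ones. He always picks a false clause, so Player 1 picks a false literal. If its variable is existential, Player 2 flips it and recomputes the universal ones. If $x_r$ is existential, its literals alternate. If it is universal, its value is eventually constant and only one literal recurs. Either way the play lies in $\mathrm{Bad}_1$.

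Lemma 1 now gives PSPACE-hardness. If all quantifiers are existential, then $p_2=p_3$ and Player 3 can be dropped. This recovers the NP-hardness proved in [7].

For width 2, drop Player 3 and let Player 2 start by choosing one of two copies of $H$, which Player 1 confuses. Player 2 has the priorities $p_2$ in one copy and $p_3$ in the other. Player 1 has the same retaliating strategies as before.

Finally, take a Streett game between Players 1 and 2, and give both the constant priority 1. For each pair add a player whose objective is to violate it, which is a parity objective with priorities $\{1,2,3\}$. Player 1 can retaliate iff he wins the Streett game. □

Lemmas 2 and 3 prove Theorem 1.

## 4 Complexity of DE under Imperfect Information

**Theorem 2.** *Fix $w\ge2$. In arenas of width at most $w$, the existence of a DE is:*

1. *for every fixed $n\ge2$, PSPACE-complete for parity objectives, and PTIME-complete for reachability, for safety and for every fixed interval of priorities;*
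2. *for unbounded $n$, PSPACE-complete for reachability and for Büchi objectives;*
3. *for unbounded $n$, EXPTIME-complete for safety, co-Büchi and parity objectives, even if only one player has imperfect information.*

**Theorem 3.** *For $n$ players and width at most $w$, where $w\ge2$, the existence of a DE is decidable in time $2^{O(E)}|G|^{O(1)}$, with $E$ as follows.*

| reachability | Büchi | safety | co-Büchi, or a fixed interval containing $\{1,2\}$ |
|---|---|---|---|
| $nw$ | $nw\log w$ | $n^2w$ | $n^2w\log w$ |

*Under ETH there is $\varepsilon>0$ such that none of the four cases is decidable in time $2^{\varepsilon E}|G|^{O(1)}$.*

**Knowledge games.** Fix a player $i$. We describe $\mathrm{Bad}_i$ by copies of the arena whose *nodes* $x$ carry colors $c(x)=(c_1(x),c_2(x))$, with $c_1\ge1$. A path is *bad* if the least recurring value is even in both coordinates.

- *Parity.* Take one copy for each $j\ne i$, with colors $(p_i+1,p_j)$.
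- *Büchi.* One such copy suffices, since $\bigcup_{j\ne i}\varphi_j$ is a Büchi objective.
- *Safety.* Take one copy for each $j\ne i$, extended by two bits that record whether $i$ and $j$ have lost. The color is $(2,2)$ if $i$ has lost and $j$ has not, and $(1,1)$ otherwise.
- *Reachability.* Take one copy, with two bits that record whether $i$ has won and whether another player has won. The color is $(2,2)$ if only the latter holds, and $(1,1)$ otherwise.

A play lies in $\mathrm{Bad}_i$ iff its lift to some copy is bad.

The knowledge game $\Gamma_i$ is a perfect-information game between Eve and Adam. A *position* is a nonempty set $K$ of nodes over one observation $o\in O_i$. The initial position consists of the initial nodes of all copies.

In a round, Eve picks an action if $o\subseteq S_i$, and passes otherwise. Consider the edges from $K$ labeled by her action, or all edges from $K$ if she passed. Adam picks an observation reached by one of them. The edges that reach it are the *edges of the round*, and their ends form the next position.

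A *thread* of a play $K_0K_1\cdots$ is an infinite path along the edges of its successive rounds. Eve wins if no thread is bad. Every thread extends backwards to $K_0$, so her objective does not depend on finite prefixes.

From the initial position, the threads are the lifts of the plays of $G$ that agree with what Player $i$ has seen. Hence his retaliating strategies are Eve's winning strategies. Call a move of Eve *prudent* if she wins from every position that Adam can choose after it.

**Generic algorithm.** The next lemma is a variant of the characterization in [7]. It constrains moves rather than prefixes, since an action must be harmless whichever observation follows it.

**Lemma 4.** *A DE exists iff there is a play $\rho\in\bigcap_j\varphi_j$ such that, for every $i$, the play of $\Gamma_i$ induced by $\rho$ is won by Eve and uses only prudent moves.*

*Proof.* Let $\rho$ be the outcome of a DE. The induced play of $\Gamma_i$ is consistent with a winning strategy, so Eve wins it. Any prefix of it followed by another choice of Adam is also consistent with that strategy. So Eve wins from the position reached, and her moves are prudent.

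Conversely, let Player $i$ follow $\rho$ while his observations are those of $\rho$. At the first difference the position is winning by prudence, and he switches to a winning strategy. These strategies are retaliating, and their outcome is $\rho$. □

**Lemma 5.** *The time bounds of Theorem 3 hold. For reachability and Büchi objectives at fixed width, each $\Gamma_i$ can be solved in polynomial time.*

*Proof.* A copy has at most $4w$ nodes over each observation. After numbering them, an automaton that reads the rounds of $\Gamma_i$ can follow a thread of that copy with $O(w)$ states.

For reachability and safety, the existence of a bad thread is a co-Büchi condition on this automaton. For fixed priorities it is recognized by a Büchi automaton with $O(w)$ states. That automaton guesses the two least recurring values and a time after which no smaller value occurs, and then waits for the two values in turn.

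Determinize by (K2), complement, and take the product over the copies. We get a deterministic Streett automaton $D_i$ for Eve's objective with $2^{O(E/n)}$ states. In the four cases its number $k$ of pairs is $1$, $O(w)$, $O(n)$ and $O(nw)$, so $k\log k=O(E)$. The game $\Gamma_i$ has $|S|2^{O(E/n)}$ positions. Solving $\Gamma_i\times D_i$ by (K1) gives the prudent moves within the claimed time, and also proves the second statement.

Now form the product of $G$ with all $\Gamma_i\times D_i$, keeping only prudent moves. For reachability, add $n$ bits for the targets visited. For safety, delete the forbidden states. All positions lie over observations of the current state, so the product has $|S|2^{O(E)}$ reachable vertices. Lemma 4 asks for a path in it that satisfies a Streett objective. □

With priorities up to $d$, the Büchi automata above have $O(wd^2)$ states. The same proof then gives the EXPTIME upper bound of [7].

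**Lemma 6.** *If, on a class of instances, the winning positions of the games $\Gamma_i$ can be recognized in polynomial space, then the existence of a DE is in PSPACE on that class.*

*Proof.* The objectives $\varphi_j$ and the plays lost by Eve in each $\Gamma_i$ have Büchi automata of polynomial size. Complement the latter by (K2), and take the product of all these automata with $G$ and the games $\Gamma_i$. Its vertices have polynomial size. Guess an accepting lasso step by step, testing each move for prudence. Conclude by Lemma 4 and Savitch's theorem. □

**Parity objectives.** With unbounded priorities, the determinization above is exponential even for fixed $n$ and $w$. The next lemma avoids it.

**Lemma 7.** *For fixed $n$ and $w$ and arbitrary parity objectives, the winning positions of $\Gamma_i$ can be recognized in polynomial space.*

The proof is in Appendix A. A winning strategy gives a Rabin measure in the sense of Klarlund and Kozen [17], which places the nodes at the leaves of a tree. As in the Safraless approach [19], Eve could announce this measure while playing, but it has exponentially many values. We show that it suffices to announce the order of the current nodes and the levels at which their branches separate. This gives a Muller game of polynomial size.

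**Lower bounds.** Both remaining reductions for Theorem 2 start from a simple kind of *program*. It has a set of *flags*, split into two *banks* $F_0$ and $F_1$, and a finite graph of *locations*. Each location carries one instruction:

- $\mathsf{raise}\ f$, which puts the flag $f$ up;
- $\mathsf{reset}\ \beta$, which puts all flags of $F_\beta$ down;
- $\mathsf{assert}\ f$;
- a choice of the next location by the *prover* or by the *refuter*;
- $\mathsf{accept}$ or $\mathsf{reject}$, which loop.

A program starts by resetting both banks. A run *fails* if it asserts a flag that is down or reaches $\mathsf{reject}$. We only use programs in which every run fails or reaches $\mathsf{accept}$. A program is *accepting* if the prover can prevent failure. Otherwise the refuter can force it.

**Lemma 8.** *Acceptance of programs is EXPTIME-hard, and PSPACE-hard without choices of the refuter.*

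*Proof.* Take a polynomial-space alternating Turing machine whose computations all halt, and an input. Such machines decide exactly the languages in EXPTIME [6]. Write configurations as words in which the head cell also holds the control state. Use a flag $(\beta,c,\gamma)\in F_\beta$ for each bank $\beta$, cell $c$ and symbol $\gamma$. The location remembers the current bank $\beta$ and the symbol of the head cell.

The program first raises the flags of the initial configuration in bank 0. To simulate a step, the prover or the refuter picks a transition, according to the control state, and bank $1-\beta$ is reset. Then, for each cell $c$, the prover names the symbols of $c$ and its neighbors. The program asserts the corresponding flags of bank $\beta$, and raises the flag of the new symbol of $c$ in bank $1-\beta$. Finally the banks swap roles. A halting configuration leads to $\mathsf{accept}$ or $\mathsf{reject}$.

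Until a failure, the flags that are up in the current bank describe exactly the current configuration. So the prover must name the true symbols, and the program is accepting iff the machine accepts. Deterministic machines need no refuter. □

**Lemma 9.** *From a program with at most $(n-1)(w-1)$ flags and no choices of the refuter, one can build in polynomial time an $n$-player arena of width at most $w$ that has a DE iff the program is accepting. The objectives may be reachability or Büchi objectives.*

*Proof.* Assign to each flag a *watcher* among Players $2,\dots,n$, with at most $w-1$ flags per player. The states are the locations $u$, their *shadows* $(u,f)$, and the sinks $\mathsf{win}$, $\mathsf{doom}$ and $\mathsf{bad}_f$. Each player confuses $u$ with its shadows for the flags he watches. The watcher of $f$ owns the locations $\mathsf{assert}\ f$ and all their shadows. Player 1 owns the rest.

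Moves follow the program and keep the component $f$, with these changes.

- From a location $\mathsf{reset}\ \beta$, Player 1 may also enter the shadow of the next location for any $f\in F_\beta$.
- At $\mathsf{raise}\ f$, the shadow for $f$ leads to $\mathsf{doom}$.
- At $\mathsf{assert}\ f$, the watcher plays $\mathsf{stop}$, which leads to $\mathsf{doom}$, or $\mathsf{go}$. The latter leads to $\mathsf{bad}_f$ from the shadow for $f$, and continues the program otherwise.
- The location $\mathsf{accept}$ leads to $\mathsf{win}$. Its shadows, and all states over $\mathsf{reject}$, lead to $\mathsf{doom}$.

The sink $\mathsf{win}$ is a target for everybody, and $\mathsf{bad}_f$ for everybody except the watcher of $f$. As targets are sinks, reachability and Büchi objectives agree.

Suppose some run accepts without failing. Let Player 1 follow it outside the shadows. Let the watcher play $\mathsf{go}$ at $\mathsf{assert}\ f$ iff $f$ is up after the sequence of locations he has seen. A shadow for $f$ can be occupied only while $f$ is down, so his strategy is retaliating. Since $\mathrm{Bad}_1$ is empty and the outcome reaches $\mathsf{win}$, this is a DE.

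Conversely, the outcome of a DE must reach $\mathsf{win}$. It therefore avoids the shadows and plays $\mathsf{go}$ at each assertion. Suppose its first failure is at $\mathsf{assert}\ f$. Since the last reset of the bank of $f$, the run has neither raised nor asserted $f$. The play that enters the shadow for $f$ at that reset, and then follows the same locations, looks the same to the watcher. It reaches $\mathsf{bad}_f$, a contradiction. □

The next reduction implements Example 1. Challenging the prover's claims is a standard device for imperfect-information games, where the opponent usually hides the index of a tape cell [8]. Here he hides only one bit.

**Lemma 10.** *For safety and for co-Büchi objectives and unbounded $n$, the existence of a DE is EXPTIME-hard at width 2, even if only Player 1 has imperfect information.*

*Proof.* Given a program, we build an arena $H$ for Lemma 1. There are Players 1 and 2 and one player for each flag. Each location $u$ has two states $(u,0)$ and $(u,1)$, its *lanes*, and each flag $f$ has two states $x_f$ and $y_f$. Player 1 confuses the two states of each such pair. He owns the choices of the prover, and Player 2 owns everything else.

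From an initial state $s_0$, Player 2 starts the program in either lane. Moves follow the program and keep the lane. Player 2 has two further options.

- When leaving $\mathsf{reset}\ \beta$, he may switch to lane $\beta$.
- At $\mathsf{assert}\ f$ with $f\in F_\beta$, he may *challenge*. He can move to $y_f$ from either lane, and to $x_f$ from lane $\beta$. Both states lead back to $s_0$, where a new *epoch* starts.

The forbidden states of Player 1 are all $x_f$ and the states over $\mathsf{reject}$. All states are forbidden for Player 2. For Player $f\in F_\beta$, the forbidden states are all $x_g$ with $g\ne f$, and the states $(u,\beta)$ where $u$ is $\mathsf{raise}\ f$.

Suppose the program is accepting. Player 1 applies the prover's strategy afresh in each epoch, so $\mathsf{reject}$ is never reached. If the play enters $x_f$, with $f\in F_\beta$, then $f$ is up and the play comes from lane $\beta$. There has been no $\mathsf{reset}\ \beta$ since the last $\mathsf{raise}\ f$, so that instruction was executed in lane $\beta$. Thus an epoch with a forbidden state for Player 1 has one for every player. The strategy is retaliating for both kinds of objectives.

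Suppose the program is not accepting, and fix a strategy of Player 1. In each epoch let Player 2 follow the refuter's strategy and challenge the first false assertion. This fixes what Player 1 sees, whatever lanes are used. Each epoch ends with a challenge or stays in $\mathsf{reject}$. For any $f\in F_\beta$, each epoch can be traversed without a forbidden state for $f$: stay in lane $1-\beta$, and use $y_g$ if $g$ is challenged.

If some epoch reaches $\mathsf{reject}$, these traversals give a play won by $f$ and lost by Player 1. Otherwise some $f\in F_\beta$ is challenged infinitely often. In those epochs, stay in lane $1-\beta$ until the last $\mathsf{reset}\ \beta$, switch lanes there, and leave through $x_f$. As $f$ is down at the challenge, no $\mathsf{raise}\ f$ follows the switch. The resulting play has no forbidden state for $f$, and infinitely many for Player 1. So the strategy is not retaliating. □

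**Lemma 11.** *There is $\kappa>0$ with the following property. In each case of Theorem 3, and for all $n\ge3$ and $w\ge7$, satisfiability of a 3-CNF formula with at most $\kappa E$ variables reduces to the existence of a DE with $n$ players and width at most $w$. The reduction is polynomial in $n$, $w$ and the formula.*

The proof is in Appendix B.

*Proof of Theorems 2 and 3.* Lemma 5 gives the time bounds, which are polynomial for fixed $n$ and $w$. The EXPTIME bound was noted after it. The PSPACE bounds follow from Lemma 6 with Lemmas 5 and 7. Hardness follows from Lemma 3 in item 1, from Lemmas 8 and 9 in item 2, and from Lemma 10 in item 3.

ETH [16] states that, for some $\delta>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\delta N})$. Apply Lemma 11 with $E=\Theta(N)$. One may fix either $n\ge3$ or $w\ge7$ and let the other parameter grow. □

## 5 Conclusion

We have closed the gap left in [7] and located the jump in complexity between perfect and imperfect information. For safety, co-Büchi and parity objectives, one hidden bit gives EXPTIME-hardness when the number of players is unbounded. For parity objectives, fixing both the number of players and the width brings the problem into PSPACE, with a polynomial whose degree depends on both. We have not determined the optimal exponent of the running time for unboundedly many priorities.

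## Appendix A. Proof of Lemma 7

Positions of $\Gamma=\Gamma_i$ have at most $m=(n-1)w$ nodes, where $m$ is a constant. Colors lie in $\{1,\dots,d\}\times\{0,\dots,d\}$ with $d=O(|S|)$. Fix a starting position $K_0$.

**Level trees.** A *level* is a pair of natural numbers. We write $\sqsubseteq$ for the componentwise order and $\sqsubset$ for its strict part, and we add a top element $\infty$.

A *level tree* is a finite ordered tree whose leaves all have depth $2d+1$. The root has level $(0,0)$. Each inner vertex has a *direction* $a\in\{1,2\}$, and its children have its level with coordinate $a$ increased by one. Leaves are ordered from left to right.

For distinct leaves $x,y$, let $L(x,y)$ be the level of the children of their deepest common ancestor. Put $L(x,x)=\infty$. For fixed $x$, the values $L(x,y)$ are linearly ordered. Moreover,
$$x\le y\le z\ \Longrightarrow\ L(x,z)=\min\bigl(L(x,y),L(y,z)\bigr).\tag{1}$$

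For a level $\lambda$, write $x<_\lambda y$ if $x<y$ and $L(x,y)\sqsubseteq\lambda$. Write $x\equiv_\lambda y$ if $L(x,y)\not\sqsubseteq\lambda$. Let $\le_\lambda$ be the union of these two relations.

Delete from the tree all vertices whose level is not $\sqsubseteq\lambda$. Siblings have equal levels, so each leaf $x$ descends from exactly one leaf $[x]_\lambda$ of the remaining tree. The relations above compare $[x]_\lambda$ with $[y]_\lambda$. Hence $\le_\lambda$ is a total preorder, and $x\le_\lambda y$ implies $x\le_\mu y$ whenever $\mu\sqsubseteq\lambda$.

**Sketches.** Consider a round from $K$ to $K'$. Map the disjoint union of $K$ and $K'$ to the leaves of a level tree, injectively on each of the two sets. The induced relation $\le$ and function $L$ form a *sketch*. The tree itself is forgotten. All relations $\le_\lambda$ are determined by the sketch.

A sketch defines a map $g:K\to K'$. For $x\in K$, let $y^-$ be the greatest node of $K'$ with $y^-\le x$, and let $y^+$ be the least with $y^+>x$. If only one exists, it is $g(x)$. Otherwise $g(x)=y^+$ if $L(x,y^-)\sqsubset L(x,y^+)$, and $g(x)=y^-$ if not. For all $y\in K'$ and all levels $\lambda$:

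- **(G1)** $L(x,y)\sqsubseteq L(x,g(x))$. In particular, $y\equiv_\lambda x$ implies $g(x)\equiv_\lambda x$.
- **(G2)** If $y\le_\lambda x$, then $y\le_\lambda g(x)$.
- **(G3)** If $y\le_\lambda x<_\lambda g(x)$, then $y<x$ and $L(y,x)\sqsubset\lambda$.

Property (G1) follows from (1). For (G2), either $y\le x$ and then $y\le y^-\le g(x)$, or $y\equiv_\lambda x$ and (G1) applies. For (G3), property (G1) excludes $y\equiv_\lambda x$, so $y<x$. Then $y^-$ exists although $g(x)=y^+$, and therefore $L(y,x)\sqsubseteq L(y^-,x)\sqsubset L(x,y^+)\sqsubseteq\lambda$.

**The sketch game.** The game $\Gamma^+$ is played like $\Gamma$, but after each round Eve announces a sketch for it. Consecutive sketches must agree on their common position. Each sketch must also satisfy:

- **(S0)** $y\le_{c(x)}x$ for every edge $x\to y$ of the round.

Eve loses if she has no legal sketch.

Let $g_t$ be the map of round $t$. A *pebble* is a sequence of nodes $q_t\in K_t$, starting at any time, with $q_{t+1}=g_t(q_t)$. Pebbles need not follow edges. Eve wins if every pebble $q$ satisfies the next two conditions.

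- **(S1)** The recurring values of $L(q_t,q_{t+1})$ have a least element $\ell$. If $\ell\ne\infty$, then $q_t<_\ell q_{t+1}$ for infinitely many $t$.
- **(S2)** Let $\lambda\sqsubseteq(d,d)$ have two even coordinates, and suppose $q_t\equiv_\lambda q_{t+1}$ for almost all $t$. Then, for some $a\in\{1,2\}$, only finitely many rounds $t$ have an edge $x\to y$ with $x\equiv_\lambda y\equiv_\lambda q_t$, $\lambda\sqsubseteq c(x)$ and $c_a(x)=\lambda_a$.

**Claim 1.** *If Eve wins $\Gamma$, she wins $\Gamma^+$.*

*Proof.* Fix a finite-memory winning strategy, by (K3). Let $H$ be the finite graph of triples $(z,K,x)$, where $(z,K)$ is a reachable pair of memory state and position, and $x\in K$. Its edges are those of the rounds consistent with the strategy. No infinite path of $H$ is bad. Let $H_\ell$ keep all vertices, and those edges whose source has a color $\sqsupseteq\ell$.

We build a level tree whose vertices are pairs $(C,\ell)$ of a set of vertices of $H$ and a level. The direction $a$ of each inner vertex will satisfy:

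$(*)$ if $\ell_a$ is even, then no edge $x\to y$ of $H_\ell$ inside $C$ has $c_a(x)=\ell_a$.

The root contains all of $H$ and has direction 1. It satisfies $(*)$ because $c_1\ge1$. The children of $(C,\ell)$, of level $\ell'$, are the strongly connected components of $H_{\ell'}$ contained in $C$. They partition $C$. We order them so that edges of $H_{\ell'}$ between them go from greater to smaller.

Every vertex other than the root has a direction satisfying $(*)$. Otherwise both coordinates of $\ell$ are even, and a closed walk in the component $C$ of $H_\ell$ attains both. This would give a bad path.

At depth $2d+1$ some coordinate exceeds $d$, so $H_\ell$ has no edges. The leaves are therefore the single vertices of $H$. Eve follows her strategy and announces the sketches given by this tree.

An edge $x\to y$ with $x<_{c(x)}y$ would belong to $H_{L(x,y)}$ and lead from a component to a greater sibling. So (S0) holds.

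For (S1), let $v$ be the deepest common ancestor of the leaves that a pebble visits infinitely often. If $v$ is a leaf, then $\ell=\infty$. Otherwise the pebble eventually stays below $v$ and changes child infinitely often, so $\ell$ is the level of these children. They are finitely many, so infinitely many changes go to a greater child.

In (S2), $[q_t]_\lambda$ is eventually a fixed vertex $(C,\ell)$ with $\ell\sqsubseteq\lambda$. Its depth is at most $2d$, so it has a direction $a$. Its children were deleted, so $\ell_a=\lambda_a$, which is even. Now $(*)$ excludes the edges in question. □

**Claim 2.** *A play won by Eve in $\Gamma^+$ has no bad thread.*

*Proof.* The sketches need not come from a common tree. We therefore only compare nodes of $K_t\cup K_{t+1}$, in the sketch of round $t$. Comparisons within $K_{t+1}$ carry over to the next round.

Suppose $(x_t)$ is a bad thread, and let $\lambda$ be its pair of least recurring values. From some time $t_0$ on, $\lambda\sqsubseteq c(x_t)$. For $u\ge t_0$, let $q^u$ be the pebble that starts on $x_u$ at time $u$. By (S0), (G2) and induction,
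$$x_{t+1}\le_\mu x_t\le_\mu q^u_t\qquad\text{for all }t\ge u\text{ and }\mu\sqsubseteq\lambda.\tag{2}$$

Suppose that $x_{t+1}\equiv_\lambda x_t$ for all $t\ge u$. Then (G1) and induction give $q^u_t\equiv_\lambda x_t\equiv_\lambda x_{t+1}\equiv_\lambda q^u_{t+1}$. The edges of the thread violate (S2) for both values of $a$. Hence $x_{t+1}<_\lambda x_t$ infinitely often.

We show that *for each $u\ge t_0$ there is $T$ such that $q^u$ never meets any $q^v$ with $v\ge T$*. Applied repeatedly, this yields $m+1$ pebbles on distinct nodes of one position, which is a contradiction.

Let $q=q^u$ and let $\ell$ be as in (S1). Choose $t_1\ge u$ such that $\ell\sqsubseteq L(q_t,q_{t+1})$ for all $t\ge t_1$. Then
$$q_t\equiv_\mu q_{t+1}\qquad\text{whenever }t\ge t_1\text{ and }\ell\not\sqsubseteq\mu.\tag{3}$$
Call $(\mu,T)$ a *separation* if $\mu\sqsubseteq\lambda$, $\ell\not\sqsubseteq\mu$, $T\ge t_1$ and $x_T<_\mu q_T$. A separation exists:

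- If $\ell\not\sqsubseteq\lambda$, take $t\ge t_1$ with $x_{t+1}<_\lambda x_t$. By (2) and (3), $(\lambda,t+1)$ is a separation.
- If $\ell\sqsubseteq\lambda$, use (S1) to take $t\ge t_1$ with $q_t<_\ell q_{t+1}$. By (2) and (G3), $x_{t+1}<q_t$ and $\mu:=L(x_{t+1},q_t)\sqsubset\ell$. By (3), $(\mu,t+1)$ is a separation.

Choose a separation $(\mu,T)$ with $\mu$ minimal. By (2) and (3), $x_t<_\mu q_t$ for all $t\ge T$. Then $(L(x_t,q_t),t)$ is also a separation, so minimality gives
$$L(x_t,q_t)=\mu\qquad\text{for all }t\ge T.\tag{4}$$

Let $p=q^v$ with $v\ge T$. We prove $p_t<_\mu q_t$ for all $t\ge v$. This holds for $t=v$. If it holds at $t$ and fails at $t+1$, then (2) and (3) give
$$x_{t+1}\le_\mu p_t<_\mu q_t\equiv_\mu q_{t+1}\le_\mu p_{t+1}.$$
By (G3), $x_{t+1}<p_t$ and $L(x_{t+1},p_t)\sqsubset\mu$. As $p_t<q_{t+1}$, equation (1) gives $L(x_{t+1},q_{t+1})\sqsubset\mu$. This contradicts (4). □

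**Claim 3.** *The game $\Gamma^+$ can be solved in polynomial space.*

*Proof.* We number the nodes of each position by age, much as in [22]. Number $K_0$ arbitrarily. In $K_{t+1}$, first list the images of $g_t$, ordered by the least number of a preimage, and then the other nodes in a fixed order.

The number of a pebble never increases, so it is eventually constant. Up to finite prefixes, the pebbles are thus exactly the sequences "node number $r$", for those $r$ such that almost all $g_t$ map node $r$ to node $r$.

Record the last round, its sketch and its two numberings in the vertices of $\Gamma^+$. Then (S1) and (S2) depend only on the set of recurring vertices, and can be evaluated from it in polynomial time.

A sketch consists of an order and at most $4m^2$ levels, each with $O(d^2)$ possible values. Whether such data form a sketch can be checked by guessing a level tree with at most $2m$ leaves. So $\Gamma^+$ has polynomial size and can be built in polynomial space. Now apply (K3). □

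By Claims 1 and 2, the games $\Gamma$ and $\Gamma^+$ have the same winner from $K_0$. Claim 3 completes the proof of Lemma 7. □

## Appendix B. Proof of Lemma 11

Let the formula have $N$ variables.

**Reachability.** Use one flag per literal. The prover raises one literal of each variable, asserts one literal of each clause, and accepts. Lemma 9 applies when $2N\le(n-1)(w-1)$.

**A common arena.** The other cases start from a set of clauses over *atoms*. Each atom has a *type* $(i,j)$, with distinct $i,j\in\{2,\dots,n\}$, and leads from a *lane* $x$ to a lane $y$ in $\{1,\dots,w-2\}$.

The locations form a cycle. First each Player $i\ge2$ in turn either continues or moves to a sink $\mathsf{doom}$, where everybody loses. Then, for each clause, Player 1 selects one of its atoms, and the play passes through two locations of his reserved for that occurrence of the atom.

Each location $u$ has a *main* state $u$, and states $(u,i,x)$ for $i\ge2$ and lanes $x$. From the initial state, Player 1 enters any state over the first location. Moves then follow the locations and keep $(i,x)$, with one exception. At the first location of an atom of type $(i,j)$ from $x$ to $y$, Player 1 may *jump* from $(u,i,x)$ to an extra state $(u',i,*)$ over the second location. The play then continues with $(i,y)$.

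Player $i$ confuses $u$ with all states $(u,i,\cdot)$, so the width is at most $w$.

For safety and co-Büchi objectives, all states $(u,i,\cdot)$ are forbidden for Player 1. The extra state of an atom of type $(i,j)$ is forbidden for everybody except $j$. For Büchi objectives, main states are targets for everybody, and that extra state is a target for $j$ only.

A DE exists iff there is a play $\rho$ through main states with the following property:

$(**)$ for every $i\ge2$, no play through states $(u,i,\cdot)$ with the locations of $\rho$ lies in $\mathrm{Bad}_i$.

Indeed, only plays through main states are won by everybody. If $\rho$ is the outcome of a DE, the plays in $(**)$ are consistent with the strategy of Player $i$, so $(**)$ holds. Conversely, let Player 1 follow $\rho$. Let Player $i$ move to $\mathsf{doom}$ at his first turn after his observations differ from those of $\rho$. By $(**)$ this is a DE.

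**Safety.** The atoms are the literals. Give each its own triple $(i,j,x)$, and put $y=x$. This is possible when $2N\le(n-1)(n-2)(w-2)$.

Before the cycle, add a preamble in which Player 1 selects one literal of each variable. At the location $u$ of a selected literal $(i,j,x)$, the state $(u,i,x)$ is forbidden for $j$. The criterion $(**)$ is unaffected.

A play through states $(u,i,\cdot)$ that never jumps is won by $i$. If it jumps at a literal selected in the preamble, everybody loses. If it jumps exactly once, at a literal $(i,j,x)$ not selected there, then $j$ wins and $i$ loses. So $(**)$ says that all literals selected in clauses were selected in the preamble. Such a play $\rho$ exists iff the formula is satisfiable.

**Co-Büchi and Büchi.** Read an atom of type $(i,j)$ from $x$ to $y$ as the constraint $x<_{ij}y$ on an unknown linear order $<_{ij}$ of the lanes. For co-Büchi objectives use all $(n-1)(n-2)$ types. For Büchi objectives use one type for each $i$.

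In both cases, a play through states $(u,i,\cdot)$ lies in $\mathrm{Bad}_i$ iff it jumps infinitely often and almost all its jumps have the same type. Along $\rho$, such a play exists iff, for some $j$, the atoms of type $(i,j)$ selected infinitely often contain a cycle.

If some orders satisfy the clauses, then always selecting true atoms gives $(**)$. Conversely, under $(**)$ the recurring atoms of each type are acyclic and extend to a linear order. Each clause contains a recurring atom, so these orders satisfy the clauses.

It remains to encode the formula by orders. We use the encoding behind the Permutation SAT problem of Casares et al. [5]. Let $h\ge2$ be the largest power of two with $2h+1\le w-2$. In each order use lanes $a_0,\dots,a_h,z_1,\dots,z_h$, with unit clauses stating $a_0<\dots<a_h$ and $a_0<z_k<a_h$. Each $z_k$ then lies in one of $h$ gaps, and so encodes $\log_2h$ Boolean variables.

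The statement "$z_k$ is not in gap $r$" is $z_k<a_{r-1}\lor a_r<z_k$. A clause of the formula involves at most three lanes $z_k$, possibly in different orders. Excluding each falsifying combination of gaps gives at most $h^3$ clauses of at most six atoms.

Each order encodes $h\log_2h=\Omega(w\log w)$ variables. In total we encode $\Omega(n^2w\log w)$ variables for co-Büchi objectives, and $\Omega(nw\log w)$ for Büchi objectives. □
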